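# Nearest Neighbour with Bandit Feedback: Small-Loss Regret in Constant Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we improve both the regret and the running time of the nearest neighbour algorithm for adversarial contextual bandits of Pasteris, Hicks and Mavroudis. With $K$ actions, $T$ trials and a parameter $\rho$, their algorithm has expected regret $\tilde{\mathcal O}((\rho+\Phi/\rho)\sqrt{KT})$ against a policy of complexity $\Phi$, and takes $\mathcal O(\ln(T)^2\ln(K))$ time per trial. Our algorithm has regret $\tilde{\mathcal O}(\sqrt{K\Phi L}+K\Phi)$, where $L$ is the loss of the policy. This holds with high probability for all policies at once, requires no tuning, and is optimal up to logarithmic factors. Apart from the nearest neighbour search, the algorithm takes constant expected amortised time per trial. We derive consequences for metric spaces and for stochastic bandits in euclidean space.

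## 1 Introduction

In this paper we study the *similarity bandit problem* of Pasteris, Hicks and Mavroudis [1]. On each trial $t$ a learner is shown an earlier trial $n(t)$, picks one of $K$ actions, and sees the loss of that action only. Typically $n(t)$ is the trial whose context is nearest to the current one. The complexity $\Phi$ of a policy is one plus the number of trials $t$ on which it acts differently from trial $n(t)$. The main theorem of [1] states that their algorithm CBNN has expected regret $\tilde{\mathcal O}((\rho+\Phi/\rho)\sqrt{KT})$ and takes $\mathcal O(\ln(T)^2\ln(K))$ time per trial.

We strengthen both halves of that theorem. First, we replace the horizon $T$ by the loss $L$ of the comparator, obtaining regret $\tilde{\mathcal O}(\sqrt{K\Phi L}+K\Phi)$ without knowledge of $\Phi$ or $L$. For a policy with no loss, the bound falls from at least $\sqrt{K\Phi T}$ to $\tilde{\mathcal O}(K\Phi)$. Second, our algorithm runs in expected total time $\mathcal O(T)$, however many actions there are. An alternative implementation takes $\mathcal O(\ln(T)^2)$ time per trial in the worst case.

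As an example we consider i.i.d. contexts in $[0,1]^d$. Against a policy with a regular decision boundary and mean loss $\varepsilon$, the rate $T^{d/(d+1)}K^{1/(d+1)}$ of [1] is multiplied by $\varepsilon^{1/(d+1)}$, until it reaches $T^{(d-1)/d}K^{1/d}$.

Three techniques may be of separate interest. The first is an online decomposition of a growing tree into nested cells, very few of which are crossed by any one edge. The second is a *forgiving* exponential-weights update, which gives small-loss bounds with no additive charge for each cell. The third is a rule that makes heavily used cells *expire*, so that the sampling distributions can be cached cheaply.

We turn to earlier work. The follow-up [2] to [1] chooses $n(t)$ differently but keeps CBNN as its learner. Bandits on a graph or hierarchy known in advance were studied in [3, 4]. When $n(t)=t-1$ our problem is that of tracking the best action [5]. For that case Zhang [6] recently obtained expected regret $\tilde{\mathcal O}(\sqrt{K\Phi T})$ for all $\Phi$ at once, which is impossible against an adaptive adversary [7]. We take from Zhang the architecture that removes the parameter: a main learner is tested by local learners with random rates and lopsided priors, and its rate doubles when they have gained enough. His bound concerns paths and scales with the horizon.

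Small-loss bounds for bandits go back to the freezing technique of [8], which was developed in [9, 10]. Our forgiving update is a variant of that idea, combined with implicit exploration [11, 12] and specialists [13]. For finite policy classes, [14] gives the optimal small-loss rate in expectation and [10] gives the rate $L^{2/3}$ with high probability. These results apply here when a bound on $\Phi$ is supplied, but the algorithms as given keep a weight for every policy. The oracle-efficient result [15] concerns stochastic data.

Sato and Ito [16] implemented the non-contextual EXP3 algorithm in constant time by rejection sampling from out-of-date alias tables [17], and we use this device. Our decomposition uses reweighting as in spanning trees of low crossing number [18], and indirection as in order maintenance [19]. Its aim, that no single element is disturbed often, resembles that of online house numbering [20].

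## 2 Notation

We write $[m]:=\{1,\dots,m\}$, and $[\![p]\!]$ for the indicator of a predicate $p$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. A vertex of a rooted tree counts as its own ancestor and descendant. Throughout, $K,T\ge2$, and $\delta\in(0,1)$ is a failure probability. The symbol $\tilde{\mathcal O}$ hides a fixed power of $\ln(KT/\delta)$.

In running times we charge unit cost for a memory access, an operation on reals (including $\exp$, $\ln$ and rounding), or a uniform random number.

## 3 Results

### 3.1 The General Result

The similarity bandit problem is a game between *Learner* and *Nature*. Before play, Nature secretly fixes $n(t)\in[t-1]$ for every $t\in[T]\setminus\{1\}$, and a loss vector $\boldsymbol\ell_t\in[0,1]^K$ for every $t\in[T]$. Trial $t$ has three steps:

1. Learner is shown $n(t)$, unless $t=1$.
2. Learner picks $a_t\in[K]$.
3. Learner is shown $\ell_{t,a_t}$.

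**Definition 3.1.** *A policy is a vector $\boldsymbol y\in[K]^T$. Its loss, and the regret against it, are*
$$L(\boldsymbol y):=\sum_{t\in[T]}\ell_{t,y_t},\qquad R(\boldsymbol y):=\sum_{t\in[T]}\ell_{t,a_t}-L(\boldsymbol y).$$

**Definition 3.2.** *The complexity of $\boldsymbol y$ is*
$$\Phi(\boldsymbol y):=1+\sum_{t=2}^T[\![y_t\ne y_{n(t)}]\!].$$

Our algorithm is called SLNN, for small-loss nearest neighbour.

**Theorem 3.3.** *Given only $K$, $T$ and $\delta$,* SLNN *ensures that, with probability at least $1-\delta$, every policy $\boldsymbol y\in[K]^T$ satisfies*
$$R(\boldsymbol y)\in\tilde{\mathcal O}\left(\sqrt{K\,\Phi(\boldsymbol y)L(\boldsymbol y)}+K\,\Phi(\boldsymbol y)\right).$$
*It has an implementation with expected total running time $\mathcal O(T)$, and another with worst-case time $\mathcal O(\ln(T)^2)$ per trial.*

Since $L(\boldsymbol y)$ and $R(\boldsymbol y)$ are at most $T$, the regret is always $\tilde{\mathcal O}(\sqrt{K\Phi T})$. Moreover $2\sqrt\Phi\le\rho+\Phi/\rho$. Taking $\delta=1/T$ therefore recovers the regret bound of [1, Theorem 3.3] for every $\rho$ at once.

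Our logarithmic factors are much larger than those of CBNN. The proof puts the fifteenth power of the logarithm in front of the square root, and we have not tried to reduce it. Up to such factors the bound is optimal.

**Theorem 3.4.** *Let $\bar\Phi\ge1$ and $\bar L\ge0$ be integers with $K\bar\Phi\le T$ and $\bar L\le T$. For every algorithm there are an instance and a policy $\boldsymbol y$ with $\Phi(\boldsymbol y)\le\bar\Phi$, $L(\boldsymbol y)\le\bar L$ and*
$$\mathbb E[R(\boldsymbol y)]\ge\frac1{60}\left(\sqrt{K\bar\Phi\bar L}+K\bar\Phi\right).$$

### 3.2 Bandits in a Metric Space

Suppose that Learner is instead shown a context $z_t$ from a metric space $(\mathcal Z,\Delta)$, the contexts being fixed before play. Following [1], fix $c\ge1$ and choose $n(t)<t$ with
$$\Delta(z_t,z_{n(t)})\le c\min_{s<t}\Delta(z_t,z_s).$$

**Definition 3.5.** *For $\hat y:\mathcal Z\to[K]$, let $\gamma(z):=\min\{\Delta(z,z_t)\mid\hat y(z_t)\ne\hat y(z)\}$, where $\min\emptyset:=\infty$. Let $\Psi(\hat y)$ be the least size of a set $\mathcal S\subseteq\mathcal Z$ such that each $z_t$ has some $z\in\mathcal S$ with $\Delta(z,z_t)<\gamma(z)/(3c)$.*

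Theorem 3.6 of [1] states that the policy $y_t:=\hat y(z_t)$ has $\Phi(\boldsymbol y)\le\Psi(\hat y)$. The next result is then immediate from Theorem 3.3.

**Corollary 3.6.** *With probability at least $1-\delta$, for every $\hat y$, the policy $y_t:=\hat y(z_t)$ satisfies*
$$R(\boldsymbol y)\in\tilde{\mathcal O}\left(\sqrt{K\,\Psi(\hat y)L(\boldsymbol y)}+K\,\Psi(\hat y)\right).$$

In particular, in noiseless classification with bandit feedback SLNN makes $\tilde{\mathcal O}(K\Psi(\hat y))$ mistakes.

### 3.3 Stochastic Bandits in Euclidean Space

Now let the pairs $(z_t,\boldsymbol\ell_t)\in[0,1]^d\times[0,1]^K$ be i.i.d.

**Definition 3.7.** *A measurable $\hat y:[0,1]^d\to[K]$ is $\alpha$-regular if the following holds for every $q\in\{1,2,4,\dots\}$. Among the dyadic cubes of side $1/q$, those on which $\hat y$ is not constant number at most $\alpha q^{d-1}$ and have total probability at most $\alpha/q$.*

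This is a non-asymptotic counterpart of the finite-boundary condition in [1]. We treat $d$ and $\alpha$ as constants. Here the dyadic cubes can serve directly as the hierarchy of Section 4.1.

**Theorem 3.8.** *Run* SLNN *on the dyadic hierarchy with $\delta=1/T$. Let $\hat y$ be $\alpha$-regular, and put $y_t:=\hat y(z_t)$ and $\varepsilon:=\mathbb E[\ell_{1,y_1}]$. Then*
$$\mathbb E[R(\boldsymbol y)]\in\tilde{\mathcal O}\left(T^{\frac d{d+1}}(\varepsilon K)^{\frac1{d+1}}+T^{\frac{d-1}d}K^{\frac1d}\right).$$

The algorithm needs neither $\varepsilon$ nor $\alpha$.

## 4 The Algorithm

This section defines SLNN. The data structures that make it fast, and all proofs, are in the appendix.

### 4.1 Hierarchies

An *$(h,D)$-hierarchy*, where $h\ge2$, is a sequence of $h$ partitions of $[T]$ called *levels*. Their members are called *cells*, and cells of different levels are regarded as distinct. Level $h$ has the single cell $[T]$. Each cell of level $j>1$ is a union of at most $D$ cells of level $j-1$, its *children*. A *tiling* is a set of cells that partitions $[T]$.

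We write $C_{t,j}$ for the level-$j$ cell containing $t$. The hierarchy must not depend on Learner's randomness, and the names of $C_{t,1},\dots,C_{t,h}$ must be available on trial $t$.

The idea, ignoring logarithms, is as follows. Let $\Lambda$ bound Learner's loss. A main learner, the *incumbent*, runs at rate $\eta$, and each cell has a *challenger* with a random rate. If some action beats the incumbent by $A_C$ on cell $C$, then with probability about $\eta A_C$ the challenger is fast enough to gain about $A_C$. So until the total gain reaches $\eta K\Lambda$ we have $\sum_CA_C^2\lesssim K\Lambda$, and the regret on a tiling $\mathcal P$ is at most about $\sqrt{K\Lambda|\mathcal P|}$. When the gain does reach that size, it pays for doubling $\eta$.

### 4.2 Building the Hierarchy

For the similarity bandit problem set
$$h:=\lceil\log T\rceil+1,\qquad D:=110h^2,\qquad\kappa_1:=h^5,\qquad\kappa_j:=2^{j+2}\quad(2\le j\le h).$$

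We maintain a string of brackets. Trial $1$ writes an opening and a closing bracket. Trial $t>1$ inserts its own adjacent pair immediately after the opening bracket of $n(t)$. Thus the pair of $v$ encloses the pair of $t$ exactly when $v$ is a proper ancestor of $t$ in the tree with parent map $n$.

Some brackets become permanent *fences*, and a fence of level $j$ is also a fence of every lower level. The level-$j$ fences cut the string into level-$j$ *blocks*. A block is identified by the two fences, or ends of the string, that bound it. It does not contain them, and it lasts until a new level-$j$ fence appears inside it.

The *items* of a level-1 block are the brackets inside it. The items of a block of higher level are the level-1 fences inside it. An item has a separate *mass* at each level, initially $1$. The mass of a block is the total mass, at its level, of its items.

Let $X_{t,j}$ be the level-$j$ block into which the pair of trial $t$ is inserted. Trials $t$ and $t'$ share a level-$j$ cell if and only if
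$$X_{t,i}=X_{t',i}\quad\text{for all }i\ge j.$$
After the insertion we consider $j=1,\dots,h$ in order. If the mass of $X_{t,j}$ exceeds $\kappa_j$ then the block *overflows*, and we do the following.

1. Choose an item of $X_{t,j}$ that has at most half of the block's mass strictly on each side.
2. Make it a fence of levels $1,\dots,j$.
3. Multiply the level-$j$ masses of the other items of $X_{t,j}$ by $3/2$.

Step 3 ensures that no bracket survives many overflows.

### 4.3 The Forgiving Step

The incumbent and the challengers use the same *step*, which has a rate $r\in(0,1]$. There is a finite set $\mathcal I$ of *options*, each with a weight $w_i\ge1$ and a recommended action. An option $i$ is drawn with probability $p_i:=w_i/\sum_{i'\in\mathcal I}w_{i'}$, and the loss $\ell$ of its action is observed.

- If $w_i<e$ the step is *forgiven*. We set $\hat\ell_i:=0$ and $m:=\ell$.
- Otherwise we set
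$$\hat\ell_i:=\frac\ell{p_i+r},\qquad m:=-\frac1r\ln\left(1-p_i+p_ie^{-r\hat\ell_i}\right).$$

Every other option $i'$ has the estimate $\hat\ell_{i'}:=0$. For each $i'\in\mathcal I$, including $i$, the weight $w_{i'}$ is then multiplied by $\exp(r(m-\hat\ell_{i'}))$. We call $\ell-m$ the *slack* of the step. If $\mathcal I$ is empty, action $1$ is used and the step is forgiven.

### 4.4 The Incumbent

The incumbent has rate $\eta$. For each cell $C$ it keeps a *score* $x_C$, initially $0$, and numbers $u_{C,a}$ for $a\in[K]$, initially $1$. The option $(C,a)$ recommends $a$ and has weight $e^{x_C}u_{C,a}$. A cell is:

- *warm* if $x_C\ge1$;
- *expired* if $x_C\ge1/\eta$ and its level is greater than $1$;
- *live* if it is warm and not expired.

On every trial $t$ the incumbent draws from the options of the live cells containing $t$. The resulting action $b_t$ is its *suggestion*. Only on certain trials is it *updated*, which means that it completes the step. It then adds $\eta m$ to the scores of all $h$ cells containing $t$, and multiplies $u_{C,a}$ by $e^{-\eta\hat\ell_{C,a}}$ for the option that was drawn.

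### 4.5 The Challengers

Let $\lambda:=10\ln(hKT/\delta)$. The challenger of a cell has options $0,1,\dots,K$. Option $0$ recommends $b_t$ and has initial weight $e^\lambda$. Option $a\in[K]$ recommends $a$ and has initial weight $1$.

When first needed, the challenger draws an integer $k\ge0$ with probability $2^{-k-1}$ and takes the rate $r:=2^k\eta$. It *retires* at once if $r>1/K$. Otherwise it retires when the total slack of its steps reaches $1/r$.

### 4.6 SLNN

Set $\pi:=h^{-3}$ and $\theta:=10^5Dh\lambda^2/\pi^2$. If $\lambda K>T$ our regret bounds are trivial, and SLNN always plays action $1$. We assume from now on that $\lambda K\le T$.

Initially $\Lambda=\lambda K$, $\eta=(K\Lambda)^{-1/2}$ and $S=\hat G=0$. To *restart* is to reset the incumbent and all challengers and to set $\hat G\leftarrow0$. The hierarchy is never reset.

**Algorithm 1** SLNN at trial $t$

1. Update the hierarchy and draw the suggestion $b_t$.
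2. Independently draw a *label* $j_t$. It takes each value in $\{0,\dots,h\}$ with probability $\pi$, and is blank otherwise.
3. If $j_t\in[h]$ and the challenger of $C_{t,j_t}$ has not retired, that challenger takes a step, which determines $a_t$. Otherwise play $a_t\leftarrow b_t$.
4. If $j_t=0$, update the incumbent.
5. Set $S\leftarrow S+\ell_{t,a_t}$ and $\hat G\leftarrow\hat G+([\![j_t=0]\!]/\pi-1)\,\ell_{t,a_t}$.
6. If $S>\Lambda-1$, set $\Lambda\leftarrow2\Lambda$, $\eta\leftarrow(K\Lambda)^{-1/2}$ and $S\leftarrow0$, and restart.
7. Otherwise, if $\hat G\ge\theta\eta K\Lambda$, set $\eta\leftarrow2\eta$ and restart.

The periods between restarts are *epochs*, and the periods of constant $\Lambda$ are *stages*.

## A Introduction to the Appendix

The analysis has three parts: the regret on an arbitrary hierarchy, the quality of the hierarchy of Section 4.2, and the running time. Appendix B states a theorem for each. Appendix C proves the theorems in the order in which they were stated.

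## B The Three Components

**Theorem B.1.** *Run* SLNN *on any $(h,D)$-hierarchy. With probability at least $1-\delta$, for every tiling $\mathcal P$ and every policy $\boldsymbol y$ that is constant on each cell of $\mathcal P$,*
$$R(\boldsymbol y)\le\sqrt{2Q\,L(\boldsymbol y)}+3Q,\qquad\text{where }Q:=16\lambda^2\theta^2K|\mathcal P|.$$

**Theorem B.2.** *Section 4.2 produces an $(h,110h^2)$-hierarchy. For every policy $\boldsymbol y$ there are a tiling $\mathcal P$ of size $\mathcal O(h^6\Phi(\boldsymbol y))$ and a policy $\boldsymbol y'$, constant on each cell of $\mathcal P$, that differs from $\boldsymbol y$ on $\mathcal O(h^8\Phi(\boldsymbol y))$ trials.*

**Theorem B.3.** *With this hierarchy,* SLNN *can be implemented in expected total time $\mathcal O(T)$, or in worst-case time $\mathcal O(\ln(T)^2)$ per trial.*

## C Proofs

### C.1 Theorem 3.3

The hierarchy depends only on $n(\cdot)$, so Theorem B.1 applies. Given $\boldsymbol y$, take $\mathcal P$ and $\boldsymbol y'$ from Theorem B.2. Then $Q\in\tilde{\mathcal O}(K\Phi(\boldsymbol y))$ and
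$$R(\boldsymbol y)-R(\boldsymbol y')=L(\boldsymbol y')-L(\boldsymbol y)\le\mathcal O(h^8\Phi(\boldsymbol y)).$$
Substituting into the bound on $R(\boldsymbol y')$ gives the regret bound. The running times are those of Theorem B.3. ∎

### C.2 Theorem 3.4

Let $n(t)=t-1$. We use $\bar\Phi$ consecutive intervals of $N$ trials with independent random losses, followed by trials on which all losses are zero. Let $\boldsymbol y$ play the best action of each interval and keep its last action afterwards. Then $\Phi(\boldsymbol y)\le\bar\Phi$. By averaging, it suffices to bound the expected regret on this random instance.

Suppose that $\bar L\ge K\bar\Phi$. Take $N:=\lfloor\bar L/\bar\Phi\rfloor\ge K$, so that $L(\boldsymbol y)\le\bar L$. By [5, Theorem 5.1] there is a distribution over $N$ loss vectors on which every algorithm has expected regret at least $\min\{\sqrt{KN},N\}/20$ against the best action. Using it on each interval gives expected regret at least
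$$\bar\Phi\sqrt{KN}/20\ge\sqrt{K\bar\Phi\bar L}/30.$$
This suffices because $\sqrt{K\bar\Phi\bar L}\ge K\bar\Phi$.

Suppose instead that $\bar L<K\bar\Phi$, and take $N:=K$. On each interval give one uniformly random action loss $0$ and the others loss $1$, so that $L(\boldsymbol y)=0$. Learner has found this action by the $i$-th trial of the interval with probability at most $i/K$. Its expected loss is therefore at least $\bar\Phi(K-1)/2\ge K\bar\Phi/4$, which again suffices. ∎

### C.3 Theorem 3.8

We may assume $K\le T$. The dyadic hierarchy has $h:=\lceil\log T\rceil+1$ and $D:=2^d$. Two trials share a level-$j$ cell when their contexts lie in the same dyadic cube of side $2^{j-h}$.

Let $q$ be the largest power of two with $Kq^d\le T$ and $\varepsilon Kq^{d+1}\le T$. Starting from $[0,1]^d$, repeatedly split every cube of side greater than $1/q$ on which $\hat y$ is not constant. This gives a tiling of size $\tilde{\mathcal O}(q^{d-1})$.

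Let $\boldsymbol y'$ equal $\boldsymbol y$, except that it plays action $1$ on the remaining non-constant cubes. The two policies differ on at most $\alpha T/q$ trials in expectation. Apply Theorem B.1 to $\boldsymbol y'$, conditionally on the contexts and losses. Jensen's inequality then gives
$$\mathbb E[R(\boldsymbol y)]\in\tilde{\mathcal O}\left(T/q+\sqrt{Kq^{d-1}(\varepsilon T+T/q)}+Kq^{d-1}\right)\subseteq\tilde{\mathcal O}(T/q).$$
Since $2q$ violates one of the two conditions defining $q$, the result follows. ∎

### C.4 Theorem B.1

We first record some bounds on the parameters. We have $\lambda\ge20$ and $\lambda K\le\Lambda\le2T+2$. Learner's loss in a stage is at most $\Lambda$. Hence $\hat G\le\Lambda/\pi$, so $\eta$ doubles only when $\eta K\le1/(\pi\theta)\le1/2$. It follows that
$$(K\Lambda)^{-1/2}\le\eta\le1/K.\tag{1}$$
At most $1+\frac12\log(T+1)\le\lambda$ terms of a doubling sequence lie in this range. This bounds both the number of epochs in a stage and the number of possible challenger rates $r\le1/K$.

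**Lemma C.1.** *Every step satisfies $0\le m\le\ell$ and $\ell-m\le2r\sum_i\hat\ell_i$, and leaves all weights at least $1$. A step that is not forgiven preserves the total weight of $\mathcal I$.*

*Proof.* The claims about forgiven steps are clear. Otherwise let $p$ and $\hat\ell$ belong to the option drawn, so that $p\hat\ell=\ell-r\hat\ell$. The definition of $m$ shows that $m\ge0$ and that the total weight is preserved. Jensen's inequality gives $m\le p\hat\ell\le\ell$. Also
$$m\ge\frac pr\left(1-e^{-r\hat\ell}\right)\ge p\hat\ell-\frac r2p\hat\ell^2\ge\ell-2r\hat\ell.$$
Only the weight of the option drawn can fall. It was at least $e$, and $r\hat\ell\le1$. ∎

The next lemma collects two standard inequalities. The second is from [12].

**Lemma C.2.**

*(a) Let $Y_1,Y_2,\dots\in[0,b]$ be adapted, let $\mu_k$ be the sum of the first $k$ conditional means, and let $\epsilon\in(0,1]$. With probability at least $1-2e^{-\lambda}$, for all $k$,*
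$$\Big|\sum_{t\le k}Y_t-\mu_k\Big|\le\epsilon\mu_k+b\lambda/\epsilon.$$

*(b) In a sequence of steps, suppose that before the $t$-th draw we name an option and a number $\alpha_t$ between $0$ and the rate of that step. Let $\hat\ell^*_t$ and $\ell^*_t$ be that option's estimate and true loss. With probability at least $1-e^{-\lambda}$, for all $k$,*
$$\sum_{t\le k}\alpha_t(\hat\ell^*_t-\ell^*_t)\le\lambda.$$

*Proof.* A non-negative supermartingale that starts at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. For (a), apply this using the conditional bounds
$$\mathbb E[e^{\pm\epsilon Y_t/b}]\le\exp\big((\pm\epsilon+\epsilon^2)\mathbb E[Y_t]/b\big).$$
For (b), let the named option have probability $p>0$ and put $v:=r\ell^*_t/p$. If it is drawn then $r\hat\ell^*_t\le v/(1+v)\le\ln(1+v)$, and otherwise $\hat\ell^*_t=0$. Hence $\mathbb E[e^{r\hat\ell^*_t}]\le1+r\ell^*_t\le e^{r\ell^*_t}$, which also holds if $p=0$. Jensen's inequality allows us to replace $r$ by $\alpha_t$. ∎

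**Notation for one epoch.** Condition on everything before the start of an epoch, which fixes $\eta$ and $\Lambda$. Put $U:=\eta K\Lambda$. By (1), $U\ge\sqrt{K\Lambda}\ge1/\eta$.

Imagine that the epoch continues to trial $T$ with lines 6 and 7 of Algorithm 1 switched off. The true epoch is a prefix of this run. For a trial $\tau$ of the run, let $I$ be the set of its trials up to $\tau$. All quantities below refer to the end of trial $\tau$. Our events will hold for all $\tau$ at once, so they can be used at the true end of the epoch.

Write $\ell_{t,0}:=\ell_{t,b_t}$. For a cell $C$, an index $a\in\{0,\dots,K\}$ and a label $j\in\{0,\dots,h\}$, define
$$\mu(C,a):=\pi\sum_{t\in C\cap I}\ell_{t,a},\qquad L_j(C,a):=\sum_{t\in C\cap I}[\![j_t=j]\!]\,\ell_{t,a}.$$
The label $j_t$ is drawn independently after $b_t$. Apply Lemma C.2(a) with each $\epsilon\in\{1,1/2,\dots,1/T\}$, and take a union bound over these, the indices, the labels and the at most $hT$ cells. Except with probability $5h^2KT^2e^{-\lambda}$,
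$$|L_j(C,a)-\mu(C,a)|\le2\sqrt{\lambda\mu(C,a)}+\lambda\qquad\text{for all }C,a,j,\tau.\tag{2}$$

Let $\beta_C:=\mu(C,0)$ and $\beta:=\beta_{[T]}$. Call $\tau$ *admissible* if $L_0([T],0)\le\Lambda$. Every trial of the true epoch is admissible. For admissible $\tau$, (2) gives $\beta\le\Lambda+\beta/2+3\lambda$, so that
$$\beta\le5\Lambda,\qquad L_j([T],0)\le2\beta+2\lambda\le11\Lambda.\tag{3}$$

Let $A_C:=\max_{a\in[K]}(\beta_C-\mu(C,a))$. We call $C$:

- *small* if $A_C\le100\lambda\sqrt{K\beta_C}$;
- *medium* if it is not small and $A_C\le16\lambda/\eta$;
- *large* otherwise.

Suppose that $C$ is not small, and let $a^*$ attain the maximum. Since $\beta_C\ge A_C$ we have $\beta_C\ge\lambda K$. Also $\mu(C,a^*)\le\beta_C$. So the deviations in (2) for $a=0$ and $a=a^*$ are at most $3\sqrt{\lambda\beta_C}\le A_C/4$. Hence, for every label $j$,
$$L_j(C,0)-L_j(C,a^*)\ge A_C/2,\qquad L_j(C,0)\le2\beta_C.\tag{4}$$

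Let $\sigma(C)$ be the total slack of the incumbent's updates on trials in $C\cap I$.

**Lemma C.3.** *If $\tau$ is admissible then $\sigma([T])\le2hU$, and at most $h\eta^2\Lambda$ cells have expired. Moreover, except with probability $9hKTe^{-\lambda}$, for all $\tau$, all unexpired $C$ and all $a\in[K]$,*
$$L_0(C,0)-L_0(C,a)\le\sigma(C)+2\lambda/\eta.$$

*Proof.* Let $E_{C,a}$ be the sum of the estimates of the option $(C,a)$. Its weight is $\exp(x_C-\eta E_{C,a})$, and
$$x_C=\eta\big(L_0(C,0)-\sigma(C)\big).$$
For admissible $\tau$ this gives $\sum_Cx_C\le h\eta\Lambda$, which bounds the number of expired cells. All weights are at least $1$, so $\eta E_{C,a}\le x_C$. Lemma C.1 now gives
$$\sigma([T])\le2\eta\sum_{C,a}E_{C,a}\le2K\sum_Cx_C\le2hU.$$

Let $W$ be the total weight of the options of all live cells. It starts at $0$ and can rise in only two ways.

First, a cell may become live. Its score is then below $3/2$, so it adds at most $5K$. This happens to at most $h$ cells per trial.

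Second, an update may be forgiven. If the options being drawn from have total weight $Z>0$, this has probability at most $ehK/Z$ and adds at most $(e^\eta-1)Z\le Z$.

The expected sum of all rises is therefore at most $8hKT$. By Markov's inequality, $W\le e^\lambda$ throughout, except with probability $8hKTe^{-\lambda}$. Options of cells that are not warm have weight below $e$. So on this event $x_C\le\eta E_{C,a}+\lambda$ for every unexpired $C$.

Finally, Lemma C.2(b) gives $\eta E_{C,a}\le\eta L_0(C,a)+\lambda$ for all $C$, $a$ and $\tau$, except with probability $hKTe^{-\lambda}$. Substituting both inequalities into the formula for $x_C$ proves the claim. ∎

Define
$$G:=\sum_{t\in I}(\ell_{t,0}-\ell_{t,a_t}),\qquad V:=\sum_{C\text{ medium}}A_C^2.$$

**Lemma C.4.** *Condition on labels and suggestions, for the whole run, that satisfy (2). Except with probability $5hKTe^{-\lambda}$, every admissible $\tau$ has*
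$$G\ge\frac{\eta V}{512\lambda}-6h\lambda^2U.$$

*Proof.* The incumbent learns only from trials with label $0$, so the labels and suggestions do not depend on the challengers. After conditioning, the challengers' rates are therefore still independent, and their draws still have the prescribed distributions. We may suppose that all rates are drawn in advance. The quantities $A_C$, $\beta_C$ and $L_j(C,a)$ are now fixed.

Consider the challenger of a cell $C$ of level $j$, with rate $r$, and put $B_C:=L_j(C,0)$. Over its steps in $I$, let:

- $M$ be the sum of the values $m$;
- $s$ be the total slack;
- $E_a$ be the sum of the estimates of option $a$;
- $B'_C\le B_C$ be the sum of the losses $\ell_{t,0}$.

Its gain is $g_C:=B'_C-M-s$, and $G=\sum_Cg_C$.

The total weight of a challenger never falls below $e^\lambda$. So, except with probability $e(K+1)Te^{-\lambda}$, no challenger's step is forgiven. By Lemma C.2(b), except with probability $h(K+1)Te^{-\lambda}$, all challengers always satisfy
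$$E_a\le L_j(C,a)+\lambda/r\qquad(0\le a\le K).\tag{5}$$

Assume both events. The total weight of each challenger then stays equal to $e^\lambda+K$. Option $0$ has weight $e^{\lambda+r(M-E_0)}$, and option $a\in[K]$ has weight $e^{r(M-E_a)}\ge1$. With $\zeta:=Ke^{-\lambda}/r$ we obtain
$$M\le E_0+\zeta,\qquad E_a\le M\le E_a+2\lambda/r\quad(a\in[K]).\tag{6}$$
Lemma C.1 and the retirement rule give, respectively,
$$s\le2r(E_0+KM)\le3rK(E_0+\zeta),\qquad s\le2/r.\tag{7}$$

Now fix an admissible $\tau$. Call $C$ *lucky* if it is medium and its rate satisfies $16\lambda/A_C\le r<32\lambda/A_C$. For a medium cell exactly one possible rate lies in this interval, and it has probability $\eta/(2r)\ge\eta A_C/(64\lambda)$.

*Lucky cells.* Such a cell is not small, so $9Kr^2\beta_C<1$. As $\beta_C\ge K$, this gives $r\le1/K$. By (4) and (5),
$$E_0+\zeta\le2\beta_C+2\lambda/r\le3\beta_C.$$
Then (7) gives $s\le9rK\beta_C<1/r$. So the challenger has not retired, and $B'_C=B_C$. By (4), (5) and (6),
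$$g_C\ge B_C-L_j(C,a^*)-\frac{3\lambda}r-\frac1r\ge\frac{A_C}2-\frac{4\lambda}r\ge\frac{A_C}4.$$
The variables $[\![C\text{ is lucky}]\!]A_C/4$ are independent and lie in $[0,4\lambda/\eta]$. Their means sum to at least $\eta V/(256\lambda)$. By Lemma C.2(a) with $\epsilon=1/2$, except with probability $2e^{-\lambda}$,
$$\sum_{C\text{ lucky}}g_C\ge\frac{\eta V}{512\lambda}-8\lambda^2U.\tag{8}$$

*Other cells.* Put
$$\xi_C:=E_0-B'_C,\qquad Y_C:=[\![r\le1/K]\!]\min\{rKB_C,\,1/r\}.$$
Let $\alpha_C:=1+3rK$ if $r\le1/K$ and $rKB_C\le1/r$, and let $\alpha_C:=1$ otherwise. Use the first bound of (7) in the former case and the second in the latter. Together with (6), this shows that every challenger that has taken a step satisfies
$$-g_C\le\alpha_C\xi_C+3Y_C+4\zeta.$$
The remaining challengers have $g_C=\xi_C=0$. We bound the sum of each of the three terms over the cells that are not lucky.

Given the rates, this set of cells and the numbers $\alpha_C\le4$ are fixed. Apply Lemma C.2(b) to all the steps of their challengers, naming option $0$ with the coefficient $\eta\alpha_C/4\le r$. Except with probability $e^{-\lambda}$, the terms $\alpha_C\xi_C$ sum to at most $4\lambda/\eta\le4\lambda U$.

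The $Y_C$ are independent and lie in $[0,1/\eta]$. Each of the at most $\lambda$ rates $r\le1/K$ contributes at most $\eta KB_C/2$ to $\mathbb E[Y_C]$. By (3), $\sum_CB_C\le11h\Lambda$. So Lemma C.2(a) with $\epsilon=1$ gives $\sum_CY_C\le12h\lambda U$, except with probability $2e^{-\lambda}$.

At most $T$ challengers have taken a step, so the terms $4\zeta$ sum to at most $4KTe^{-\lambda}/\eta\le U$.

These cells therefore contribute at least $-39h\lambda U$ to $G$. Adding (8) proves the inequality, since $8\lambda^2+39h\lambda\le6h\lambda^2$. After a union bound over $\tau$, the total failure probability is at most $((e+h)(K+1)+5)Te^{-\lambda}\le5hKTe^{-\lambda}$. ∎

The failure probabilities of (2), Lemma C.3 and Lemma C.4 sum to less than $\delta/T$, and there are at most $T$ epochs. So with probability at least $1-\delta$ all three hold in every epoch. We work on this event, which does not depend on $\mathcal P$ or $\boldsymbol y$.

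**Regret in one epoch.** Let $\tau$ be the last trial of the true epoch. Note that each of $6h\lambda^2$, $7\lambda/\pi$ and $6h/\pi$ is at most $\theta/100$. By (2) and (3),
$$|G-\hat G|=|\beta-L_0([T],0)|/\pi\le6\lambda U/\pi.\tag{9}$$
Before trial $\tau$ we had $\hat G<\theta U$, and one trial adds at most $1/\pi$. Hence $G\le1.01\,\theta U$. Lemma C.4 now gives
$$V\le23^2\lambda\theta K\Lambda,\qquad G\ge-0.01\,\theta U.\tag{10}$$

Starting from $\mathcal P$, repeatedly replace an expired cell by its children. Cells of level $1$ never expire, so we reach a tiling $\mathcal P'$ of unexpired cells. The policy $\boldsymbol y$ is constant on each of them. By Lemma C.3,
$$|\mathcal P'|\le|\mathcal P|+Dh\eta^2\Lambda.$$

For a large cell of $\mathcal P'$, (4) and Lemma C.3 give $A_C/2\le\sigma(C)+A_C/8$, so $A_C\le3\sigma(C)$. These cells are disjoint, so their values $A_C$ sum to at most $6hU$. For the small and medium cells we use the Cauchy–Schwarz inequality with (3) and (10). This gives
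$$\sum_{C\in\mathcal P'}A_C\le100\lambda\sqrt{5K\Lambda|\mathcal P'|}+\sqrt{V|\mathcal P'|}+6hU\le24\sqrt{\lambda\theta K\Lambda|\mathcal P'|}+6hU.$$
Our choice of $\theta$ ensures that $24\sqrt{\lambda\theta}/\pi\le\theta/(10\sqrt{Dh})$. Put $\Gamma:=\frac\theta{10}\sqrt{K\Lambda|\mathcal P|}$. The regret in the epoch is then
$$\sum_{t\in I}(\ell_{t,a_t}-\ell_{t,y_t})\le\frac1\pi\sum_{C\in\mathcal P'}A_C-G\le\Gamma+0.11\,\theta U-G.\tag{11}$$

**Summing over epochs.** By (10) and (11), every epoch has regret at most $\Gamma+0.12\,\theta U$. An epoch that ends by doubling $\eta$ has $G\ge0.99\,\theta U$ by (9), so its regret is at most $\Gamma-0.88\,\theta U$.

Every epoch of a stage except the last ends in this way, and $U$ doubles from one epoch to the next. So the term $0.12\,\theta U$ of the last epoch is cancelled by the preceding epoch, if there is one. If there is none then $U=\sqrt{K\Lambda}$. The regret of a stage is therefore at most
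$$\lambda\Gamma+0.12\,\theta\sqrt{K\Lambda}\le\lambda\theta\sqrt{K\Lambda|\mathcal P|}.$$

Let $\hat L:=L(\boldsymbol y)+R(\boldsymbol y)$ be Learner's total loss. The last stage has $\Lambda\le2\hat L+\lambda K$. Summing the geometric series over the stages gives
$$R(\boldsymbol y)\le\sqrt{Q(2\hat L+Q)}.$$
If $R(\boldsymbol y)\ge0$ this says that $R(\boldsymbol y)^2\le2QR(\boldsymbol y)+2QL(\boldsymbol y)+Q^2$. Hence $R(\boldsymbol y)\le\sqrt{2QL(\boldsymbol y)}+3Q$. ∎

### C.5 Theorem B.2

The partitions are nested by definition. Level $h$ never overflows because $\kappa_h>2T$, so it has a single cell. Call an item *fresh* at level $j$ if its level-$j$ mass is $1$.

**Lemma C.5.**

*(a) A level-$j$ block always has mass at most $9\kappa_j/8$.*

*(b) An overflowing level-$j$ block has more than $\kappa_j/8$ fresh items. No item is fresh at two level-$j$ overflows.*

*(c) A bracket is an item at $\mathcal O(h)$ overflows of level $1$, and at fewer than $3h^2$ overflows of all higher levels together.*

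*Proof.* We show by induction that between trials a level-$j$ block has mass at most $\kappa_j$, of which at most $7\kappa_j/8$ is not fresh. A trial adds at most $2\le\kappa_j/8$ fresh mass to a block. If the block then overflows, each of its two parts has mass at most
$$\frac12\cdot\frac32\cdot\frac98\,\kappa_j<\frac78\,\kappa_j.$$
A split caused by a higher level changes no level-$j$ masses. This completes the induction, and (a) and (b) follow.

At its $k$-th level-$j$ overflow an item has mass $(3/2)^{k-1}\le2\kappa_j$. For $j=1$ this gives $k\in\mathcal O(h)$. For $j\ge2$ it gives $k\le2j+7$, and $\sum_{j=2}^h(2j+7)=h^2+8h-9<3h^2$. ∎

**The number of children.** Take a cell of level $j\ge2$, and let $X$ be its level-$j$ block. Let $f$ be the number of level-$(j-1)$ fences inside $X$ at the last moment at which $X$ exists. At most $2f+1$ blocks of level $j-1$ lie in $X$ during its life, and distinct children have distinct such blocks. It suffices to show that $f\le54h^2$. For $j=2$ this follows from Lemma C.5(a).

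Let $j\ge3$. Each of the $f$ fences was chosen at an overflow of level exactly $j-1$. Let $g$ be the first to be so chosen. Each of these overflows occurred inside a level-$j$ block $X'$, which is either $X$ or a block from which $X$ was later cut. Such a block has $g$ as an item.

The level-$j$ block containing $g$ changes only at an overflow of level at least $j$ in which $g$ is an item. By Lemma C.5(c) there are thus at most $3h^2$ blocks $X'$. Each has at most $9\kappa_j/8=9\kappa_{j-1}/4$ items in its whole life. By Lemma C.5(b), at most $18$ overflows of level $j-1$ occur inside it during that life. Hence $f\le54h^2$.

**Overflows around a bracket.** We claim that any bracket $g$ lies inside only $\mathcal O(h^3)$ overflowing blocks. Lemma C.5(c) covers level $1$, and also the time after $g$ becomes a level-1 fence.

Before that time $g$ passes through $\mathcal O(h)$ level-1 blocks, since these are split only by level-1 overflows. An overflowing block of higher level that contains $g$ has at least one item. So one of the two fences bounding the current level-1 block of $g$ is among its items. Applying Lemma C.5(c) to these $\mathcal O(h)$ fences proves the claim.

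It follows that, for each $j$, the sequence of blocks of levels $j,\dots,h$ containing $g$ takes only $\mathcal O(h^3)$ values while $g$ exists.

**The tiling.** Call a cell *mixed* if $\boldsymbol y$ is not constant on it. Suppose that a level-$j$ cell contains trials $t<t'$ with $y_t\ne y_{t'}$. The tree path between them contains an edge $(v,n(v))$ with $y_v\ne y_{n(v)}$. The trial $v$ is an ancestor of exactly one of $t$ and $t'$.

Hence $v\le t'$, and some bracket $g$ of $v$ lies weakly between the opening brackets of $t$ and $t'$. Just after the insertion on trial $t'$, this bracket is inside $X_{t',j},\dots,X_{t',h}$, and that sequence of blocks determines the cell. There are fewer than $2\Phi(\boldsymbol y)$ choices of $g$. So each level has $\mathcal O(h^3\Phi(\boldsymbol y))$ mixed cells.

Starting from the top cell, repeatedly replace a mixed cell of level greater than $1$ by its children. The resulting tiling $\mathcal P$ has size $\mathcal O(Dh^4\Phi(\boldsymbol y))=\mathcal O(h^6\Phi(\boldsymbol y))$. Its mixed cells have level $1$, and each holds at most $\kappa_1=h^5$ trials by Lemma C.5(a). Let $\boldsymbol y'$ play action $1$ on these cells and agree with $\boldsymbol y$ elsewhere. ∎

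### C.6 Theorem B.3

We first give the implementation with expected total time $\mathcal O(T)$. Recall that $K\le T$. There are $\mathcal O(h)$ stages and hence $\mathcal O(h^2)$ epochs. All of the learners' data are created on demand and stamped with the epoch number, so a restart takes constant time.

**The hierarchy.** Keep the brackets in a linked list, each pointing to the level-1 block immediately to its right. Keep a *record* for every sequence of nested blocks of levels $j,\dots,h$ that ever exists, with parent and child pointers. Each current block points to its current record. Every cell corresponds to a record, and a record that receives no trial is treated as an empty cell.

A trial without an overflow changes only one level-1 block, and finds $C_{t,1}$ in constant time.

By Lemma C.5(b) there are $N_1\le16T/\kappa_1$ overflows of level $1$. Each takes $\mathcal O(\kappa_1)$ time and creates two records.

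For each $j\ge2$ there are at most $8N_1/\kappa_j$ overflows of level $j$. The overflowing block contains $\mathcal O(\kappa_j)$ blocks of each level. So scanning it and making the new records takes $\mathcal O(h\kappa_j)$ time.

The total time is $\mathcal O(T+h^2N_1)=\mathcal O(T)$, and the number of records is $N\in\mathcal O(h+T/h^3)$.

**Trials whose label is not blank.** Each challenger stores its weights as a common multiplier together with a binary tree of partial sums, built on demand. Its step then takes $\mathcal O(\ln K)$ time.

The incumbent stores $u_C:=\sum_au_{C,a}$ for each warm cell. So computing the probability of the option drawn and making the update takes $\mathcal O(h)$ time.

Each such trial therefore costs $\mathcal O(h)$. Their expected number is $(h+1)\pi T$, so their expected total cost is $\mathcal O(T)$.

It remains to draw the suggestion in constant expected time on every trial.

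**Finding the warm cells.** The score of a cell of level greater than $1$ is the sum of the scores of its children. So all ancestors of a warm cell are warm. Each record points to its lowest warm ancestor, if there is one, and a new record copies this pointer from its parent.

When a cell becomes warm we overwrite the pointers of all its descendants, treating higher cells first. We also add the cell to its parent's list of warm children. A pointer is overwritten at most $h$ times per epoch. The total cost is $\mathcal O(h^3N)=\mathcal O(T)$.

**Drawing the suggestion.** An alias table for a distribution on $k$ points is built in $\mathcal O(k)$ time and yields a sample in constant time [17]. Each warm cell $C$ stores:

- the array $u_{C,\cdot}$;
- a *snapshot* $(\bar x_C,\bar u_{C,\cdot})$ of its values at some earlier time, with $\bar u_C:=\sum_a\bar u_{C,a}$;
- an *action table*, which is an alias table for the weights $\bar u_{C,\cdot}$;
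- an *ancestor table*, which is an alias table on its live ancestors $C'$ with weights $e^{\bar x_{C'}}\bar u_{C'}$.

To *refresh* $C$ is to take a new snapshot, rebuild its action table, and rebuild the ancestor tables of all its warm descendants. We refresh $C$ when it becomes warm and when it expires. We also refresh it whenever it is live and either $x_C>\bar x_C+1$ or $u_C<\bar u_C/e$. Higher cells are refreshed first.

On trial $t$, the pointer of $C_{t,1}$ leads to an ancestor table on exactly the live cells containing $t$. If there are no such cells then $b_t=1$. Otherwise draw $C$ from this table and $a$ from the action table of $C$. Accept $(C,a)$ with probability
$$e^{x_C-\bar x_C-1}\,u_{C,a}/\bar u_{C,a},$$
and repeat until some option is accepted.

This probability is at most $1$ because $x_C\le\bar x_C+1$ and $u_{C,a}$ never increases. The accepted option has probability exactly proportional to $e^{x_C}u_{C,a}$. Each attempt succeeds with probability at least $e^{-2}$, so the expected time is constant.

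**The cost of refreshing.** When a cell of level greater than $1$ is refreshed, the expiry rule ensures that $x_C\le1/\eta+1$. It therefore has at most $1/\eta+1$ warm descendants on each level. A cell of level $1$ is its own only descendant. Since $K\le1/\eta$, a refresh costs
$$\mathcal O(K+h^2/\eta)=\mathcal O(h^2/\eta).$$

Now let $x_C$ be the score at the end of the epoch. All weights are at least $1$, so $u_C$ has fallen from $K$ to no less than $Ke^{-x_C}$. Hence a warm cell is refreshed at most $2+2x_C\le4x_C$ times.

If the epoch has $n_0$ trials with label $0$ then $\sum_Cx_C\le h\eta n_0$. So its refreshes cost $\mathcal O(h^3n_0)$. Over all epochs the expected cost is $\mathcal O(h^3\pi T)=\mathcal O(T)$, which completes the first implementation.

**The worst-case implementation.** Keep the brackets in a balanced search tree that stores each bracket's highest fence level, with subtree maxima. This finds each block $X_{t,j}$, or records a new fence, in $\mathcal O(\ln T)$ time.

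For each level keep a further balanced tree over the brackets that stores their masses, with subtree sums and lazy multipliers. A bracket that is not yet an item has mass zero. Weighing a block, finding its weighted median and multiplying its masses each take $\mathcal O(\ln T)$ time. Each level overflows at most once per trial.

The cells $C_{t,j}$ are found from the top down, in a balanced dictionary keyed by parent cell and block. The incumbent stores each $u_{C,\cdot}$ in a tree of partial sums built on demand. It draws a cell by scanning the $h$ cell totals, and then an action by descending that cell's tree. The challengers are stored as before. Every trial therefore takes $\mathcal O(h\ln T+\ln K)=\mathcal O(\ln(T)^2)$ time. ∎
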